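# Near-Optimal Width for Gradient Descent on Two-Layer PINNs with Strong-Form, Weak-Form, and Nonlocal Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the width at which gradient descent fits a two-layer physics-informed neural network (PINN) to linear constraints within the tangent-kernel regime. Let $K^\infty$ be the limiting neural tangent kernel (NTK), $\lambda_0$ its smallest eigenvalue, and $v_T$ the target. Lyu (2026) proved geometric loss decay at widths of order $\lambda_0^{-3}$. For analytic activations and standard bounded initializations, such as $\tanh$ with uniform weights, we prove a stronger conclusion at width
$$(1+v_T^\top (K^\infty)^{-1}v_T)\,\operatorname{polylog}(1/\lambda_0)$$
in every fixed dimension. For bounded targets this is $\widetilde O(\lambda_0^{-1})$, and a lower bound matches it up to logarithms for every design and every target. If the solution is a mixture of neurons from the initialization support, training loss $\varepsilon$ is reached at width $\operatorname{polylog}(1/\varepsilon)$, whatever the number of constraints and without a spectral gap. For such solutions and separated strong-form designs, $\tanh$ networks converge to zero loss at a width polynomial in the number of constraints, although $1/\lambda_0$ is superpolynomial.

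## 1 Introduction

A PINN is trained by minimizing the squared residuals of finitely many differential, boundary, or integral constraints (Raissi et al., 2019). This loss is nonconvex in the parameters. For wide networks, gradient descent (GD) nevertheless converges as long as the tangent Gram matrix stays positive definite (Jacot et al., 2018; Du et al., 2019).

Lyu (2026) characterized positivity of the limiting kernel for strong-form, weak-form, and nonlocal rows. The main theorem of that paper converts a gap $\lambda_0$ into geometric loss decay at widths of order $\lambda_0^{-3}$. Its necessary width is only linear in the number $N$ of rows, and the distance between the two bounds is left open. That distance is large. For analytic features in input dimension $d_0$, the gap is at most $C\exp(-cN^{1/(d_0+1)})$ (Proposition 5.1), so any positive power of $1/\lambda_0$ is superpolynomial in $N$.

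The powers of $1/\lambda_0$ come from comparing the largest change of the kernel with its smallest eigenvalue. We instead compare the change in each direction with the kernel in that same direction. This succeeds because an analytic combination of features that is small under the initialization law also has small derivatives. The proof has the form
$$
\begin{aligned}
&\text{analytic features}\Longrightarrow\text{row regularity relative to }K^\infty\\
&\Longrightarrow\text{short GD path and }\tfrac12K^\infty\preceq K_k\preceq\tfrac32K^\infty\Longrightarrow\text{geometric loss decay}.
\end{aligned}
$$
We obtain three results.

- **A width adapted to the target.** Theorem 4.2 gives all three conclusions of Lyu's theorem, with the same rate and at least the same range of step sizes. The required width is $1+v_T^\top(K^\infty)^{-1}v_T$ times a power of $\log(1/\lambda_0)$. The worst-case exponent of $1/\lambda_0$ falls from three to one.
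- **Matching lower bounds.** This width is necessary, up to logarithms, for each design and target. Under Lipschitz regularity alone, the optimal exponent is exactly two (Theorem 4.1 and Proposition 5.1).
- **Polynomial and polylogarithmic widths.** For representable solutions, Corollary 4.3 removes $\lambda_0$ from the width altogether.

The appendices contain the proofs and a comparison of theorem scopes.

**Related work.** The closest result is that of Lyu (2026), whose setting we adopt. For PINNs with Gaussian initialization, Gao et al. (2023) and Xu et al. (2024) require widths of order $\lambda_0^{-4}$ for GD. The path-length argument of Oymak and Soltanolkotabi (2019) leads to $\lambda_0^{-2}$ for Lipschitz Jacobians, and Munteanu et al. (2022) reach that exponent for ReLU regression. Arora et al. (2019) use the quadratic form $v_T^\top(K^\infty)^{-1}v_T$ to bound parameter displacement, at widths polynomial in $1/\lambda_0$. Nguyen and Mücke (2023) and Zeng and Gu (2025) avoid a gap for regular targets, at widths polynomial in the inverse accuracy. Ji and Telgarsky (2020) obtain polylogarithmic width for logistic loss under a margin condition. Bombari et al. (2022) obtain small widths in the different regime of high-dimensional random data.

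Several of our tools have precedents. Whitening the kernel at initialization is standard for random features (Bach, 2017) and appears in a remark of Lyu. Polynomial inequalities control sampling in linear least squares (Cohen et al., 2013; Avron et al., 2019). Lipschitz conditions relative to the Jacobian are classical for Newton and Landweber iterations (Deuflhard and Heindl, 1979; Deuflhard et al., 1998). Gupta et al. (2021) prove logarithmic path-length bounds for quadratic objectives. Our contribution is to prove a relative condition for networks with polylogarithmic constants and to propagate it along the whole nonlinear trajectory.

## 2 Setting

Norms are Euclidean for vectors and spectral for matrices unless marked otherwise. We write $p=d_0+1$ and $d_\theta=p+d_2$.

**Definition 2.1 (Network and rows).** The network of width $d_1$ is
$$u(x;\theta)=d_1^{-1/2}\sum_{m=1}^{d_1}\sigma(w_m^\top x+\gamma b_m)\,a_m,\qquad x\in\mathbb R^{d_0},$$
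where $\theta_m=(\xi_m,a_m)$, $\xi_m=(w_m,b_m)\in\mathbb R^p$, and $a_m\in\mathbb R^{d_2}$. A design consists of linear functionals $\mathcal O_1,\dots,\mathcal O_N$, with their loss scales absorbed. We consider three types:

- a *strong-form* row, $\mathcal O_iu=\sum_{q}\sum_{|\alpha|\le r_{\max}}c_{iq\alpha}\partial^\alpha u_q(x_i)$;
- a *weak-form* row, which is a bounded functional on a Banach trial space $\mathcal X$;
- a *nonlocal* row, which integrates $u$ against finite signed measures on a compact set.

Define $\Phi(\xi)\in\mathbb R^{N\times d_2}$ by $\Phi_{iq}(\xi)=\mathcal O_i(\sigma(w^\top\cdot+\gamma b)\mathbf e_q)$. For $z=(\xi,a)$, put $h(z)=\Phi(\xi)a$ and $\Psi(z)=Dh(z)\in\mathbb R^{N\times d_\theta}$. Thus $\Phi$ is a column block of $\Psi$.

**Definition 2.2 (Loss, kernel, and GD).** For a fixed target $v_T\in\mathbb R^N$, let
$$v_P(\theta)=d_1^{-1/2}\sum_mh(\theta_m),\qquad r=v_T-v_P,\qquad \mathcal L=\|r\|^2,\qquad J=Dv_P,\qquad K=JJ^\top .$$
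The iterates are $\theta_{(k+1)}=\theta_{(k)}-\eta\nabla\mathcal L(\theta_{(k)})$. The symbols $r_k,\mathcal L_k,J_k,K_k$ denote values at $\theta_{(k)}$.

**Assumption 2.3 (Initialization).** The neurons are drawn independently from a compactly supported law $\mu$ with $\mathbb E[a\mid\xi]=0$.

This assumption holds throughout. Set $K^\infty=\mathbb E_\mu[\Psi\Psi^\top]$ and $\bar a=\max_{\operatorname{supp}\mu}\|a\|$. Let $\mu_h$ be the law of $\xi$ and $S$ its support. For $R>0$, let $S_R$ be the closed $R$-neighborhood of $S$, and define the tube
$$\mathcal T_R=\{\theta:\max_m\|\theta_m-\theta_{m,(0)}\|\le R\}.$$
We work on the almost sure event that every initial neuron lies in $\operatorname{supp}\mu$.

**Definition 2.4 (Row regularity).** Condition $(\mathsf G_R)$ has two parts. On $\operatorname{supp}\mu$ we have $\|h\|\le A_{0,*}$ and $\|\Psi\|^2\le R_K$. On each closed $R$-ball centered in $\operatorname{supp}\mu$, the map $\Psi$ is bounded by $B_*$ and is $L_*$-Lipschitz.

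Lyu's rowwise condition implies this one with the same aggregate constants. Given $0<\lambda_0\le\lambda_{\min}(K^\infty)$ and a high-probability bound $\bar r$ on $\|r_0\|$, Lyu's theorem assumes $\eta B_*^2\le\frac12$ and
$$d_1\gtrsim\max\Big\{\frac{R_K}{\lambda_0}\log\frac{2N}\delta,\ \frac{L_*^2B_*^2\bar r^2}{\lambda_0^3},\ \frac{B_*^2\bar r^2}{R^2\lambda_0^2}\Big\}.\tag{1}$$
It concludes that, with probability at least $1-\delta$ and for all $k$,
$$\theta_{(k)}\in\mathcal T_R,\qquad K_k\succeq\tfrac{\lambda_0}2I,\qquad \mathcal L_k\le(1-\eta\lambda_0)^k\mathcal L_0.\tag{2}$$

**Assumption 2.5 (Analytic features and nondegenerate mass).**

- $(\mathsf A)$ There are $t_0,A>0$ such that, about each $\xi\in S_R$, the map $\Phi$ extends holomorphically to the complex ball of radius $t_0$, with $\|\Phi\|\le A$ there.
- $(\mathsf M)$ There are $c_0,s>0$ such that each $\xi\in S$ lies in a convex body $Q\subseteq S$ of minimal width at least $c_0$, and $\mu_h(\overline{\mathbb B}_t(\xi))\ge c_0t^s$ for $0<t\le1$.

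Clause $(\mathsf M)$ holds with $s=d_0+1$ whenever $S$ is a convex body on which $\mu_h$ has a density bounded below. Uniform and truncated Gaussian laws are examples. It is a quantitative form of the nonempty-interior hypothesis behind Lyu's positivity certificates.

Clause $(\mathsf A)$ follows from the analyticity that those certificates already assume.

**Lemma 2.6 (Classwise verification).** Let $\sigma$ be real analytic. If weak-form rows are present, let the maps $\xi\mapsto\sigma(w^\top\cdot+\gamma b)\mathbf e_q$ be real analytic into $\mathcal X$. Then $(\mathsf A)$ holds for any mixture of the three row types. On a fixed bounded domain, with fixed order and trial space, $t_0$ is independent of the design and $A$ is a fixed multiple of $(\sum_i\|\mathcal O_i\|^2)^{1/2}$.

Here the row norms are taken in the duals of $C^{r_{\max}}$, $\mathcal X$, and $C^0$. Suppose the unscaled rows are uniformly bounded and each of a fixed number of loss groups is normalized by its size. Then $A$ is independent of $N$.

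Below, $c$ and $C$ denote positive constants that depend only on $d_0,d_2,\mu,R,t_0,A$ unless stated otherwise. In particular, they do not depend on $N$, $\lambda_0$, $v_T$, or $\delta$.

## 3 Relative row regularity from analyticity

Fix an auxiliary number $\nu\in[0,1]$, and let
$$G=K^\infty+\nu I,\qquad 0<\lambda_0\le\lambda_{\min}(G),\qquad W=G^{-1/2},\qquad \|y\|_G^2=y^\top Gy,$$
$$n=\lceil\log(e+1/\lambda_0)\rceil .$$
The main theorem uses $\nu=0$. Positive $\nu$ treats designs without a gap and does not alter the algorithm.

**Definition 3.1 (Whitened constants).** Numbers $\widehat A,\widehat B_0,\widehat B,\widehat L$ are whitened constants at radius $R$ if the following hold. On $\operatorname{supp}\mu$ we have $\|Wh\|\le\widehat A$ and $\|W\Psi\|\le\widehat B_0$. On each closed $R$-ball centered in $\operatorname{supp}\mu$, the map $W\Psi$ is bounded by $\widehat B$ and is $\widehat L$-Lipschitz.

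Condition $(\mathsf G_R)$ gives whitened constants of order $\lambda_0^{-1/2}$. Under Assumption 2.5 they are only powers of $n$.

**Proposition 3.2 (Polylogarithmic whitened constants).** Under Assumption 2.5 there is a constant $c_1>0$ such that, for every multi-index $\alpha$ and every real $\xi$ within distance $c_1n^{-2}/2$ of $S$,
$$\|W\partial^\alpha\Phi(\xi)\|\le\alpha!\,C^{|\alpha|+1}n^{s+2|\alpha|}.\tag{3}$$
Consequently, at radius $R_n=\min\{R,c_1n^{-2}/2\}$ one may take
$$\widehat A=Cn^s,\qquad \widehat B_0=\widehat B=Cn^{s+2},\qquad \widehat L=Cn^{s+4}.\tag{4}$$

Appendix B proves Lemma 2.6 and Proposition 3.2.

## 4 Finite-width gradient descent at near-optimal width

We begin with a transfer theorem that does not use analyticity. For $0<\delta<1$, put
$$\beta_\delta=1+\sqrt{2\log(4/\delta)},\qquad \bar r=\|v_T\|+\beta_\delta A_{0,*},\qquad \widehat r=\|Wv_T\|+\beta_\delta\widehat A,$$
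$$D=\min\Big\{\frac{4\bar r}{\sqrt{\lambda_0}},\ 2\widehat r\Big(3+\log\frac{\|G\|}{\lambda_0}\Big)\Big\},\qquad \Lambda=\min\Big\{B_*^2+\nu,\ \tfrac32\|G\|\Big\},$$
$$d_{\rm init}=\min\Big\{48(1+\widehat B_0^2)\log\frac{4N}\delta,\ 64\,d_\theta\beta_\delta^2\widehat B_0^4\Big\}.$$
Let $T=\inf\{k:\mathcal L_k<40\nu\widehat r^2\}$. Thus $T=\infty$ when $\nu=0$.

**Theorem 4.1 (GD under relative row regularity).** Suppose $(\mathsf G_R)$ holds and
$$d_1\ge\max\{d_{\rm init},\ 400\widehat L^2D^2,\ 2\widehat B^2D^2/R^2\}.\tag{5}$$
Then there is an event of probability at least $1-\delta$ on which, for every step size with $0<\eta\Lambda\le\frac12$ and every finite $k\le T$,
$$\theta_{(k)}\in\mathcal T_R,\qquad \tfrac12G\preceq K_k+\nu I\preceq\tfrac32G,\qquad \mathcal L_k\le\min\Big\{(1-\eta\lambda_0)^k\mathcal L_0,\ \frac{2\widehat r^2}{\eta k}\Big\}.\tag{6}$$

Take $\nu=0$ and use only $\|W\|\le\lambda_0^{-1/2}$ and $\lambda_0\le R_K$. Under Lyu's own hypotheses, conclusion (2) then follows from
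$$d_1\ge\max\Big\{\frac{96R_K}{\lambda_0}\log\frac{4N}\delta,\ \frac{6400L_*^2\bar r^2}{\lambda_0^2},\ \frac{32B_*^2\bar r^2}{R^2\lambda_0^2}\Big\}.\tag{7}$$
This special case is essentially the argument of Oymak and Soltanolkotabi (2019). The main theorem goes below it.

**Theorem 4.2 (Near-optimal width).** Suppose Assumption 2.5 holds and $0<\lambda_0\le\lambda_{\min}(K^\infty)$. Take $\nu=0$ and set
$$\mathcal E=v_T^\top(K^\infty)^{-1}v_T+n^{2s}\log(4/\delta).$$
Assume
$$d_1\ge Cn^{2s+10}\,\mathcal E .\tag{8}$$
Then, with probability at least $1-\delta$, for every step size with $0<\eta\Lambda\le\frac12$ and every $k\ge0$,
$$\theta_{(k)}\in\mathcal T_R,\qquad \tfrac12K^\infty\preceq K_k\preceq\tfrac32K^\infty,\qquad \mathcal L_k\le\min\Big\{(1-\eta\lambda_0)^k\mathcal L_0,\ \frac{C\mathcal E}{\eta k}\Big\}.\tag{9}$$
In particular, (2) holds with that probability whenever
$$d_1\ge C\Big(\frac{\|v_T\|^2}{\lambda_0}\,n^{2s+10}+n^{4s+10}\log\frac4\delta\Big).$$

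*Proof.* For later use we allow any $\nu\in[0,1]$, with $G^{-1}$ replacing $(K^\infty)^{-1}$ in $\mathcal E$. Cauchy's estimates and $(\mathsf A)$ give $(\mathsf G_R)$ and $\|G\|\le C$. Apply Theorem 4.1 at radius $R_n$ with the constants (4). We have
$$\widehat r^2\le C\mathcal E,\qquad D^2\le Cn^2\mathcal E,\qquad \widehat L+\widehat B/R_n\le Cn^{s+4},\qquad d_{\rm init}\le Cn^{4s+8}\log(4/\delta).$$
Hence (8) implies (5). For $\nu=0$, (6) gives (9) because $\mathcal T_{R_n}\subseteq\mathcal T_R$. The last assertion uses $v_T^\top(K^\infty)^{-1}v_T\le\|v_T\|^2/\lambda_0$. ∎

Call a target *representable* if it is generated by a field
$$u^\star(x)=\int_S\sigma(w^\top x+\gamma b)\,d\pi(w,b),$$
where $\pi$ is an $\mathbb R^{d_2}$-valued measure of total variation at most $V$. Equivalently, $v_T=\int_S\Phi\,d\pi$. This class contains all finite networks with hidden parameters in $S$, as well as the reproducing kernel Hilbert space of the output-weight kernel.

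For $0<\Delta\le\frac12$, call a strong-form design *$\Delta$-separated* if two conditions hold. Distinct sites are at least $\Delta$ apart. At each site $x$, the coefficient matrix $\mathbf A_x=[c_{iq\alpha}]_{i:x_i=x,\,(q,\alpha)}$ satisfies $\mathbf A_x\mathbf A_x^\top\succeq\Delta^2I$. The second condition quantifies Lyu's sitewise rank certificate.

**Corollary 4.3 (Widths without a spectral gap).** Suppose Assumption 2.5 holds and the target is representable. Constants may also depend on $V$.

1. Let the design be arbitrary, possibly singular, and let $0<\varepsilon<1$. If $0<\eta\le c$ and
$$d_1\ge C\log^{4s+11}\frac e{\varepsilon\delta},$$
then with probability at least $1-\delta$ we have $\mathcal L_k\le\varepsilon$ for some $k\le C(\eta\varepsilon)^{-1}\log^{2s+1}\frac{e}{\varepsilon\delta}$.
2. Let $\sigma=\tanh$, $\gamma=1$, and $0\in S$. Let the design be strong-form and $\Delta$-separated, with sites in a fixed ball. Then $K^\infty\succ0$, and the conclusion of Theorem 4.2 holds with $\lambda_0=\lambda_{\min}(K^\infty)$ whenever
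$$d_1\ge C\big(N\log(N/\Delta)\big)^{4s+10}\log(4/\delta).$$
Here $C$ also depends on $r_{\max}$ and the ball.

**Proof roadmap.** Concentration places $K_0+\nu I$ between $\frac34G$ and $\frac54G$. Along GD we monitor the residual in the inverse norm of the *current* kernel. The linear part of a step cannot increase this norm. The Taylor remainder and the change of kernel multiply it by at most $\exp(2\widehat L\ell/\sqrt{d_1})$, where $\ell$ is the step length. While the norm is bounded, each halving of the loss costs path length $O(\widehat r)$. After logarithmically many halvings, geometric decay bounds the rest of the path. Appendix C gives the induction, and Appendix D proves the corollary.

## 5 Necessary widths

The next bounds hold for every initialization in the support and for every optimizer.

**Proposition 5.1 (Four lower bounds).** Fix $R>0$.

1. *Every design and target.* Assume $(\mathsf G_R)$ and $K^\infty\succ0$. If a sequence in $\mathcal T_R$ satisfies $K(\theta)\preceq\frac32K^\infty$ and $\mathcal L(\theta)\to0$, then
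$$d_1\ge\frac{2\,v_T^\top(K^\infty)^{-1}v_T}{3(\bar a+R)^2}.$$
2. *Exponent one.* For $\tanh$ with uniform initialization, there is a family of two-row designs with unit targets, common constants in Assumption 2.5, and $\lambda_{\min}(K^\infty)\to0$. For this family, $\min_{\mathcal T_R}\mathcal L\le\frac18$ requires $d_1\ge c/\lambda_{\min}(K^\infty)$.
3. *Exponent two under $(\mathsf G_R)$ alone.* There is a family of one-row designs with unit targets, common constants in $(\mathsf G_R)$, and $\lambda_{\min}(K^\infty)\to0$. For this family, $\min_{\mathcal T_R}\mathcal L\le\frac18$ requires $d_1\ge[24(1+R)\lambda_{\min}(K^\infty)]^{-2}$.
4. *Dependence on $N$.* Under $(\mathsf A)$, every design satisfies $\lambda_{\min}(K^\infty)\le C\exp(-cN^{1/p})$. It also has a unit target for which $\min_{\mathcal T_R}\mathcal L\le\frac18$ requires $d_1\ge c\exp(cN^{1/p})$.

Appendix E contains the proof.

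By item 1, the least width at which (9) holds is $\max\{1,v_T^\top(K^\infty)^{-1}v_T\}$, up to a factor $Cn^{4s+10}\log(4/\delta)$. Items 2 and 3 apply even to the weaker conclusion (2). They show that the optimal exponent of $1/\lambda_0$ is one under Assumption 2.5, and two when only the constants in (1) are controlled. Item 4 shows that no width polynomial in $N$ can give (2) for all bounded targets, so Corollary 4.3 needs some hypothesis on the target.

## 6 Scope and conclusion

For analytic two-layer PINNs in fixed dimension, the width needed for localized convergence is set by the target's norm in the inverse limiting kernel. The smallest eigenvalue enters only through logarithms, although it still sets the guaranteed geometric rate. This settles the width question of Lyu (2026), up to logarithms, for trajectories confined to a fixed tube.

**Dimension and constants.** The logarithmic exponents grow linearly in $d_0$, and the constants are not optimized. In high dimension the explicit bound (7) may be smaller than (8).

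**Step size.** For $\nu=0$, the event in Theorem 4.1 includes $K_0\succeq\frac34K^\infty$ and does not depend on $\eta$. The rule $\eta=0.2/\lambda_{\max}(K_0)$ of Lyu's experiments then gives $\eta\Lambda\le0.4$, so it is admissible.

**Limitations.** The lower bounds say nothing about trajectories that leave the tube. We do not treat Gaussian initialization, depth, nonlinear rows, or the passage from training loss to solution error.

## Appendix A. Comparison with related theorem scopes

The table records only the dependence on the gap, without logarithms. The first three rows use different initializations or activations from ours.

| Result | Setting | Sufficient width |
|---|---|---|
| Gao et al. (2023); Xu et al. (2024) | Cubic-ReLU PINNs, GD | $\lambda_0^{-4}$ |
| Zhu (2026) | Smooth regression, gradient flow, machine-checked | $\lambda_0^{-4}$ |
| Munteanu et al. (2022) | ReLU regression, coupled initialization | $\lambda_0^{-2}$ |
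| Lyu (2026) | Linear rows under $(\mathsf G_R)$ | $\lambda_0^{-3}$ |
| Bound (7), after Oymak and Soltanolkotabi (2019) | Linear rows under $(\mathsf G_R)$ | $\lambda_0^{-2}$, shown sharp here |
| Theorem 4.2 | Linear rows under Assumption 2.5 | $1+v_T^\top(K^\infty)^{-1}v_T=O(\lambda_0^{-1})$, sharp |

## Appendix B. Proofs of relative row regularity

*Proof of Lemma 2.6.* For $\xi\in S_R$ and $x$ in a bounded set, the arguments $w^\top x+\gamma b$ lie in a compact interval. The activation extends holomorphically to a neighborhood of that interval. For $|\alpha|\le r_{\max}$, the functions
$$\partial_x^\alpha\sigma(w^\top x+\gamma b)=w^\alpha\sigma^{(|\alpha|)}(w^\top x+\gamma b)$$
are therefore holomorphic in $\xi$ and bounded, uniformly in $x$, on complex balls of one fixed radius. Taking finite sums, or integrals against finite measures, handles strong-form and nonlocal rows.

For weak-form rows, the local power series of the $\mathcal X$-valued map converges and is bounded on a complex ball about each point. Cover $S_R$ by finitely many of the corresponding half-radius balls. This gives a common radius and a common bound.

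In every case $|\Phi_{iq}|\le M\|\mathcal O_i\|$ with $M$ independent of the design. Bounding the spectral norm by the Frobenius norm completes the proof. ∎

We use the Markov inequality of Wilhelmsen (1974). If $Q\subset\mathbb R^p$ is a convex body of minimal width at least $w_0$, and $P$ is a real polynomial of total degree at most $n$, then
$$\max_Q\|\nabla P\|\le\frac{4n^2}{w_0}\max_Q|P|.\tag{10}$$

*Proof of Proposition 3.2.* Fix $y\in\mathbb R^N$ and an output index $q$. Put
$$g=[\Phi^\top y]_q,\qquad M=\max_S|g|,\qquad \epsilon=2A\|y\|4^{-n}.$$
Since $\Phi$ is a block of $\Psi$ and $4^{-n}\le\sqrt{\lambda_0}$,
$$\|g\|_{L^2(\mu_h)}\le\|y\|_G,\qquad \epsilon\le2A\|y\|_G.\tag{11}$$

*From the support to a complex neighborhood.* Fix $\xi\in S$, and let $P$ be the Taylor polynomial of $g$ at $\xi$ of total degree less than $n$. Cauchy's estimate on complex lines through $\xi$ gives
$$|g(\zeta)-P(\zeta)|\le A\|y\|\sum_{j\ge n}4^{-j}\le\epsilon\qquad\text{for }\|\zeta-\xi\|\le t_0/4.$$
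Shrink the convex body in $(\mathsf M)$ about $\xi$ by the factor $\min\{1,t_0/(4\operatorname{diam}S)\}$. The resulting body $Q$ contains $\xi$ and lies in $S\cap\overline{\mathbb B}_{t_0/4}(\xi)$. Its minimal width is at least a constant $w_0>0$.

On $Q$ we have $|P|\le M+\epsilon$. Iterating (10) yields $|\partial^\alpha P(\xi)|\le(4n^2/w_0)^{|\alpha|}(M+\epsilon)$. Expanding $P$ about $\xi$ then gives
$$|P(\zeta)|\le(M+\epsilon)\exp\big(4n^2\|\zeta-\xi\|_1/w_0\big).$$
Set $c_1=\min\{1,t_0/4,w_0/(4\sqrt p)\}$ and $t=c_1n^{-2}$. For complex $\zeta$ with $\|\zeta-\xi\|\le t$,
$$|g(\zeta)|\le e(M+\epsilon)+\epsilon\le7\max\{M,\epsilon\}.\tag{12}$$

*From the mean square to the maximum.* Suppose $M>\epsilon$, and choose $\xi^*\in S$ with $|g(\xi^*)|=M$. By (12), $|g-g(\xi^*)|\le8M$ on the complex $t$-ball about $\xi^*$. The Schwarz lemma gives $|g|\ge M/2$ on the ball of radius $t/16$. Hence $(\mathsf M)$ implies
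$$\|g\|_{L^2(\mu_h)}^2\ge\tfrac14M^2c_0(t/16)^s,$$
and so $M\le Cn^s\|g\|_{L^2(\mu_h)}$.

Whether or not $M>\epsilon$, (11) and (12) now give $|g|\le Cn^s\|y\|_G$ on every complex $t$-ball centered in $S$.

*Derivatives.* Let $\xi$ be real and within $t/2$ of $S$. The polydisc of radius $t/(2\sqrt p)$ about $\xi$ lies in one of these balls. Cauchy's estimate, applied for each $q$, gives
$$\|\partial^\alpha\Phi(\xi)^\top y\|\le\alpha!\,C^{|\alpha|+1}n^{s+2|\alpha|}\|y\|_G.$$
Substituting $y=Wy'$ proves (3).

Finally, $h=\Phi(\xi)a$ is linear in $a$, and $\|a\|\le\bar a+R$ on the relevant balls. The cases $|\alpha|\le2$ of (3) therefore bound $Wh$ and its first two derivatives. This proves (4). ∎

## Appendix C. Proof of gradient descent convergence

This appendix proves Theorem 4.1.

### C.1 The initialization event

Let $X_m$ be independent centered Euclidean vectors with $\|X_m\|\le M$. The variable $\|d_1^{-1/2}\sum_mX_m\|$ has mean at most $M$ and bounded differences $2M/\sqrt{d_1}$. McDiarmid's inequality, used as in Lyu's initial-residual lemma, gives
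$$\Pr\Big\{\Big\|d_1^{-1/2}\sum_mX_m\Big\|>\beta_\delta M\Big\}\le\delta/4.\tag{13}$$
Apply this to $h$ and to $Wh$, both centered by Assumption 2.3. Outside an event of probability $\delta/2$,
$$\|r_0\|\le\bar r,\qquad\|Wr_0\|\le\widehat r.\tag{14}$$

Evaluate $Y_m=W(\Psi\Psi^\top+\nu I)W$ at the initial neurons. These matrices are independent and positive semidefinite, with mean $I$ and norm at most $1+\widehat B_0^2$. The matrix Chernoff inequalities (Tropp, 2012) give
$$\Pr\Big\{\Big\|d_1^{-1}\sum_mY_m-I\Big\|>\frac14\Big\}\le2N\exp\Big(-\frac{d_1}{48(1+\widehat B_0^2)}\Big).$$
Alternatively, $\|Y_m-I\|_F\le2\sqrt{d_\theta}\widehat B_0^2$. Thus (13) bounds the same probability by $\delta/4$ when $d_1\ge64d_\theta\beta_\delta^2\widehat B_0^4$.

In either case, $d_1\ge d_{\rm init}$ ensures that, outside an event of probability $\delta/2$,
$$\tfrac34G\preceq K_0+\nu I\preceq\tfrac54G.\tag{15}$$
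The rest of the proof is deterministic and assumes (14) and (15).

### C.2 The induction hypothesis

Write
$$\tau=2\eta,\qquad G_j=K_j+\nu I,\qquad g_j=\|J_j^\top r_j\|,\qquad \ell_j=\|\theta_{(j+1)}-\theta_{(j)}\|=\tau g_j.$$
Put $\omega=\widehat L/\sqrt{d_1}$ and $x_j=\omega\ell_j$. By (5), $\omega D\le1/20$.

The matrix $WJ$ concatenates the blocks $d_1^{-1/2}W\Psi(\theta_m)$. The squared norm of a concatenation is at most the sum of the squared block norms. Therefore, on the convex set $\mathcal T_R$,
$$\|W(J(\theta)-J(\theta'))\|\le\omega\|\theta-\theta'\|.\tag{16}$$

We prove by induction that, for every finite $k\le T$,
$$\theta_{(0)},\dots,\theta_{(k)}\in\mathcal T_R\qquad\text{and}\qquad\sum_{j<k}\ell_j\le D.\tag{17}$$
This is immediate for $k=0$. Sections C.3–C.5 derive (6) from (17), and Section C.6 advances the induction. GD is stationary once a residual vanishes, so we may assume that the losses by which we divide are positive.

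### C.3 Relative stability of the kernel

Let $\|y\|_{G_j}^2=\|J_j^\top y\|^2+\nu\|y\|^2$. For $i,j\le k$, (16) gives
$$\big|\|y\|_{G_j}-\|y\|_{G_i}\big|\le\|(J_j-J_i)^\top y\|\le\omega\|\theta_{(j)}-\theta_{(i)}\|\,\|y\|_G.\tag{18}$$
Take $i=0$ and use (15). Since $\frac{\sqrt3}2-\frac1{20}\ge\frac45$ and $\frac{\sqrt5}2+\frac1{20}\le\frac65$,
$$\tfrac45\|y\|_G\le\|y\|_{G_j}\le\tfrac65\|y\|_G\qquad(j\le k).\tag{19}$$
This proves the kernel assertion in (6).

Both $\|K_j\|$ and $\|K^\infty\|$ are at most $B_*^2$. Together with (19), this gives $\|G_j\|,\|G\|\le\Lambda$. Consequently,
$$\tau\|G_j\|\le1,\qquad\tau\|G\|\le1.\tag{20}$$

### C.4 The residual in the inverse kernel norm

Put $\rho_j=\|G_j^{-1/2}r_j\|$. By (20),
$$\ell_j^2=\tau^2r_j^\top K_jr_j\le\tau\mathcal L_j\le\rho_j^2\qquad(j\le k).\tag{21}$$
For $j<k$, integrate the Jacobian along the step and use (16). This gives
$$r_{j+1}=(I-\tau K_j)r_j-E_j,\qquad\|WE_j\|\le\tfrac12x_j\ell_j.\tag{22}$$

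The matrix $I-\tau K_j$ is a contraction that commutes with $G_j$. Hence (19), (21), and (22) imply
$$\|G_j^{-1/2}r_{j+1}\|\le\rho_j+\tfrac54\|WE_j\|\le(1+\tfrac58x_j)\rho_j.$$
By (18) and (19), $G_j\preceq(1+\frac54x_j)^2G_{j+1}$. Inverting this inequality yields
$$\rho_{j+1}\le(1+\tfrac54x_j)(1+\tfrac58x_j)\rho_j\le e^{2x_j}\rho_j.$$
We have $\sum_{j<k}x_j\le1/20$ and $\rho_0^2\le\frac43\widehat r^2$. Therefore
$$\rho_j^2\le\tfrac43e^{1/5}\widehat r^2\le2\widehat r^2\qquad(j\le k).\tag{23}$$

### C.5 One-step descent

Let $j\le k$ with $j<T$. Cauchy–Schwarz gives $\mathcal L_j\le\rho_j\|r_j\|_{G_j}$. By (23) and the definition of $T$,
$$\|r_j\|_{G_j}^2\ge\frac{\mathcal L_j^2}{2\widehat r^2}\ge20\nu\mathcal L_j.$$
Thus $g_j^2=\|r_j\|_{G_j}^2-\nu\mathcal L_j\ge\frac{19}{20}\|r_j\|_{G_j}^2$. Combining this with (19) and the last display, we obtain
$$g_j^2\ge\tfrac35\|r_j\|_G^2\ge\tfrac35\lambda_0\mathcal L_j,\qquad g_j\ge\frac{2\mathcal L_j}{3\widehat r}.\tag{24}$$
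In particular, $\|r_j\|_G\le1.3\,g_j$.

Now let $j<k$. From (20) and (22),
$$\|(I-\tau K_j)r_j\|^2\le\mathcal L_j-\tau g_j^2,\qquad \|\tau K_jr_j\|\le\sqrt\tau g_j,\qquad \|E_j\|\le\tfrac12x_j\sqrt\tau g_j.$$
Moreover,
$$2|r_j^\top E_j|\le2\|r_j\|_G\|WE_j\|\le1.3\,x_j\tau g_j^2.$$
Expand the square in (22) and use $x_j\le1/20$:
$$\mathcal L_j-\mathcal L_{j+1}\ge\big(1-2.3x_j-\tfrac14x_j^2\big)\tau g_j^2\ge\tfrac56\tau g_j^2.\tag{25}$$

By (24), this decrease is at least $\eta\lambda_0\mathcal L_j$, which gives the geometric bound in (6). It is also at least $\eta\mathcal L_j^2/(2\widehat r^2)$. Hence $\mathcal L_{j+1}^{-1}-\mathcal L_j^{-1}\ge\eta/(2\widehat r^2)$, and summing gives the other loss bound.

### C.6 Path length and localization

Suppose $k<T$. For $j<k$, (25) reads $\ell_j\le\frac65(\mathcal L_j-\mathcal L_{j+1})/g_j$. The two estimates in (24) give
$$\ell_j\le\frac{4\big(\sqrt{\mathcal L_j}-\sqrt{\mathcal L_{j+1}}\big)}{\sqrt{\lambda_0}},\qquad \ell_j\le2\widehat r\log\frac{\mathcal L_j}{\mathcal L_{j+1}}.\tag{26}$$
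For the new step, (20) and (21) give $\ell_k\le\sqrt{\mathcal L_k/\lambda_0}$. This uses no information about $\theta_{(k+1)}$. Telescoping the first bound in (26) therefore yields
$$\sum_{j=i}^k\ell_j\le4\sqrt{\mathcal L_i/\lambda_0}\qquad(0\le i\le k).\tag{27}$$
With $i=0$, the total length is at most $4\bar r/\sqrt{\lambda_0}$.

For the second bound, let $i$ be the number of indices $j\le k$ with $\mathcal L_j>\lambda_0\widehat r^2$. By monotonicity these indices are $0,\dots,i-1$. Split the steps $0,\dots,k$ into three groups, any of which may be empty.

- The steps $j\le i-2$ have total length at most $2\widehat r\log(\|G\|/\lambda_0)$, by (26) and $\mathcal L_0\le\|G\|\widehat r^2$.
- The step $j=i-1$ has length at most $2\widehat r$, by (21) and (23).
- The steps $j\ge i$ have total length at most $4\widehat r$, by (27).

Together, the two bounds give $\sum_{j\le k}\ell_j\le D$.

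Finally, for each neuron and each $j\le k$,
$$\|\theta_{m,(j+1)}-\theta_{m,(j)}\|=\frac\tau{\sqrt{d_1}}\|\Psi(\theta_{m,(j)})^\top r_j\|\le\frac{\tau\widehat B\|r_j\|_G}{\sqrt{d_1}}\le\frac{1.3\widehat B\ell_j}{\sqrt{d_1}}.$$
The sum over $j\le k$ is at most $1.3\widehat BD/\sqrt{d_1}$, which is at most $R$ by (5). Hence (17) holds at $k+1$. ∎

## Appendix D. Proofs for representable targets

This appendix proves Corollary 4.3. For any admissible $\nu$ and $\lambda_0$, (3) gives
$$\|Wv_T\|\le V\sup_S\|W\Phi\|\le Cn^s.$$
By the proof of Theorem 4.2, we have $\widehat r^2\le Cn^{2s}\log(4/\delta)$, and Theorem 4.1 applies once
$$d_1\ge Cn^{4s+10}\log(4/\delta).\tag{28}$$

### D.1 A prescribed tolerance

Choose $\nu=\lambda_0=c_2(\varepsilon\delta)^2$ with $0<c_2\le1$. This is admissible for every design. Since $\nu n^{2s}\le C\sqrt\nu$,
$$40\nu\widehat r^2\le C\sqrt\nu/\delta=C\sqrt{c_2}\,\varepsilon,$$
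with $C$ independent of $c_2$. Fix $c_2$ so that the right side is at most $\varepsilon$.

Then $n\le C\log(e/(\varepsilon\delta))$, so the stated width implies (28). The step size is admissible because $\Lambda\le C$. By (6) and the definition of $T$, the loss is at most $\varepsilon$ at iteration $\min\{T,\lceil2\widehat r^2/(\eta\varepsilon)\rceil\}$. This proves item 1.

### D.2 Exact interpolation

By (28), it suffices to show that $\lambda_0=\lambda_{\min}(K^\infty)$ is positive and that $n\le CN\log(N/\Delta)$.

Fix a unit vector $y$ and write $\mathcal O_y=\sum_iy_i\mathcal O_i$. At some site $x_*$, the corresponding subvector of $y$ has norm at least $N^{-1/2}$. By separation, some term $\partial^\alpha u_q(x_*)$ occurs in $\mathcal O_y$ with a coefficient of modulus at least $c\Delta N^{-1/2}$.

We isolate this coefficient with a polynomial. Let $\kappa=r_{\max}+1$ and define
$$\chi(x)=\prod_{x'\ne x_*}\frac{(x-x')^\top(x_*-x')}{\|x_*-x'\|^2},\qquad P(x)=\frac{(x-x_*)^\alpha}{\alpha!}\Big[1-\big(1-\chi(x)^\kappa\big)^\kappa\Big],$$
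where the product runs over the other sites. The bracket vanishes to order $\kappa$ at those sites and equals $1+O(\|x-x_*\|^\kappa)$ near $x_*$. Hence $\mathcal O_y(P\mathbf e_q)$ is the chosen coefficient.

The degree of $P$ is at most $CN$. The sum of the absolute values of the coefficients is submultiplicative, so for $P$ it is at most $(C/\Delta)^{CN}$. Some monomial $x^{\alpha'}$ with $|\alpha'|\le CN$ therefore satisfies
$$|\mathcal O_y(x^{\alpha'}\mathbf e_q)|\ge(\Delta/C)^{CN}.$$

Choose $j\in\{0,1\}$ so that $|\alpha'|+j$ is odd. Differentiating the ridge function, as in Lyu's moment criterion, gives
$$\partial_w^{\alpha'}\partial_b^j[\Phi^\top y]_q(0)=\tanh^{(|\alpha'|+j)}(0)\,\mathcal O_y(x^{\alpha'}\mathbf e_q).\tag{29}$$
The odd derivatives of $\tanh$ at zero are, up to sign, the tangent numbers, which are positive integers. Thus (29) has modulus at least $(\Delta/C)^{CN}$.

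In particular, the real analytic map $\Phi^\top y$ is not identically zero. It cannot vanish throughout $S$, which has interior. As $y$ was arbitrary, $K^\infty\succ0$.

Now let $y$ be a unit eigenvector for $\lambda_0$. Since $0\in S$, (3) bounds the modulus of (29) by $(CNn)^{CN}\sqrt{\lambda_0}$. Comparing the two bounds gives
$$n\le CN\log(CNn/\Delta).$$
The inequality $CN\log n\le n/2+CN\log(2CN)$ then yields $n\le C'N\log(N/\Delta)$. ∎

## Appendix E. Proofs of the necessary conditions

This appendix proves Proposition 5.1.

*Item 1.* The prediction is linear in the output weights. Hence $v_P(\theta)=J(\theta)\tilde\theta$, where $\tilde\theta$ is $\theta$ with its hidden coordinates set to zero. In the tube, $\|\tilde\theta\|^2\le d_1(\bar a+R)^2$. The kernel bound gives $\|(K^\infty)^{-1/2}J(\theta)\|^2\le\frac32$. Therefore
$$\|(K^\infty)^{-1/2}v_P(\theta)\|^2\le\tfrac32d_1(\bar a+R)^2.$$
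Letting $v_P(\theta)\to v_T$ proves the claim.

For the next two items, take $d_0=d_2=\gamma=1$, $\mu=\operatorname{Unif}[-1,1]^3$, and $0<\epsilon\le1$.

*Item 2.* Use $\sigma=\tanh$, the rows $u(0)$ and $u(0)+\epsilon u'(0)$, and the target $(0,1)$. Assumption 2.5 holds uniformly in $\epsilon$.

The pair $(u(0),u'(0))$ has a positive definite limiting kernel $\widetilde K$, because its features $\tanh b$ and $w\operatorname{sech}^2b$ are linearly independent. Moreover,
$$K^\infty=M_\epsilon\widetilde KM_\epsilon^\top,\qquad M_\epsilon=\begin{pmatrix}1&0\\1&\epsilon\end{pmatrix}.$$
The smallest singular value of $M_\epsilon$ lies in $[\epsilon/2,\epsilon]$, so $\lambda_{\min}(K^\infty)\asymp\epsilon^2$.

If $\mathcal L\le\frac18$, then $|1-\epsilon u'(0)|\le\sqrt{2\mathcal L}\le\frac12$. In the tube, $|u'(0)|\le\sqrt{d_1}(1+R)^2$. Thus $d_1\ge[4\epsilon^2(1+R)^4]^{-1}$.

*Item 3.* Use $\sigma=\sin$, the single row $\epsilon^2u(1/\epsilon)$, and the target $1$. Then $h=\epsilon^2a\sin(w/\epsilon+b)$. Its derivatives through order two are bounded on the $R$-neighborhood of $\operatorname{supp}\mu$, uniformly in $\epsilon$.

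For every real $t$,
$$\mathbb E_b\cos^2(t+b)=\tfrac12+\tfrac14\sin(2)\cos(2t)\ge\tfrac14.$$
Hence
$$\epsilon^2/12\le\mathbb E(\partial_wh)^2\le K^\infty\le3\epsilon^2.$$
In the tube, $|v_P|\le\epsilon^2\sqrt{d_1}(1+R)$. The condition $\mathcal L\le\frac18$ requires $v_P\ge\frac12$, so
$$d_1\ge[2(1+R)\epsilon^2]^{-2}\ge[24(1+R)K^\infty]^{-2}.$$

*Item 4.* We use a dimension count. Eigenvalue decay of this type is known for smooth radial kernels (Belkin, 2018).

Cover $S_R$ by $M$ balls of radius $t_0/4$ centered in $S_R$, where $M$ is a constant. Let $j\ge0$ be the largest integer with $Md_2j^p<N$. Then $j+1\ge(N/(Md_2))^{1/p}$.

Require every Taylor coefficient of $\Phi^\top y$ of degree less than $j$ to vanish at every center. These are fewer than $N$ real linear conditions, so some unit vector $y$ satisfies them. By the Schwarz lemma, $\|\Phi^\top y\|\le A2^{-j}$ on the concentric complex balls of radius $t_0/2$.

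Cauchy's estimate gives $\|\Psi^\top y\|\le C2^{-j}$ on $\operatorname{supp}\mu$. Therefore $\lambda_{\min}(K^\infty)\le C4^{-j}$.

Finally, take $v_T=y$. In the tube,
$$|y^\top v_P|\le\sqrt{d_1}(\bar a+R)A2^{-j},$$
whereas $\mathcal L\le\frac18$ requires $y^\top v_P\ge\frac12$. Hence $d_1\ge c4^j$. The lower bound on $j$ gives both assertions. ∎
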